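# Contiguity of Dependent and Independent Unordered Samples Under Mixing and Conditional Density Assumptions, with Applications to Left-Truncated Data

Claude

*Autonomous unpublished manuscript*

*Limit theorems for estimators based on dependent lifetimes are usually proved one estimator at a time. In this article, the samples themselves are compared. We show that a stationary mixing sample, once its time order is ignored, is mutually contiguous with an independent sample having the same marginal law, and we find the limit of the likelihood ratio. This is proved in two settings. In the first, the lifetimes are of Markov or frailty type, have nondegenerate square-integrable conditional densities, and satisfy a summability condition on the strong mixing coefficients. Truncation may be present or absent. In the second, there is no Markov assumption: the absolute regularity coefficients are summable, the two-sided conditional densities are bounded relative to the marginal, and the truncation time exceeds the end of follow-up with positive probability. In both settings, every rate of convergence in probability of a symmetric statistic passes from independent to dependent data. So does every limit law that is unaffected by root-n perturbations of the marginal. Under the usual smoothness and support conditions, we deduce uniform consistency in probability of the kernel density estimator under Silverman's bandwidth condition, and the limit law of its integrated square error.*

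**Keywords** Contiguity; Integrated square error; Likelihood ratio; Strong mixing; Symmetric statistics; Truncated data.

**Mathematics Subject Classification** 62G20; 62G07; 62N02; 60G10.

## 1. Introduction and Preliminaries

In many survival and reliability studies, a unit is recorded only if it is still alive when observation begins. Units that follow one another in a common environment also tend to have dependent lifetimes. It is therefore important to know how much of the theory for independent truncated data remains true under dependence.

Let $X_1,\dots,X_N$ be a segment of a strictly stationary sequence $\{X_i,\ i\in\mathbb Z\}$ of nonnegative lifetimes, with distribution function (d.f.) $F$ and survival function $S=1-F$. Let $T_1,\dots,T_N$ be nonnegative truncation times with d.f. $G$. Write $a_F,b_F$ and $a_G,b_G$ for the endpoints of the supports. Fix an end of follow-up $b\in(0,\infty]$, put $V_i=\min(X_i,b)$, and define

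$$W_i=(V_i,T_i)\ \text{ if } T_i\le V_i,\qquad W_i=*\ \text{ otherwise},\tag{1.1}$$

where $*$ means that nothing is seen. The choice $b=\infty$ is the model of Woodroofe (1985), and if also $T_i\equiv0$ the data are complete. Let $\mu$ and $\nu$ be the laws of $V_i$ and $W_i$. Let $n$ be the number of observed pairs, and suppose that $\gamma=P(T_1\le V_1)>0$. All limits are taken as $N\to\infty$, and the statements are not conditional on $n$.

For $x<b$, put

$$C(x)=\gamma^{-1}G(x)S(x),\qquad F^*(x)=\gamma^{-1}\int_0^xG\,dF .$$

Let $C_n(x)$ and $F_n^*(x)$ be the proportions of observed pairs with $T_i\le x\le V_i$ and with $V_i\le x$. The product-limit (PL) estimator and the kernel estimator of the density $f$ of $F$ are

$$\widehat F_n(x)=1-\prod_{T_i\le V_i\le x}\Big(1-\frac1{nC_n(V_i)}\Big),\qquad f_n(t)=\int K_h(t-x)\,d\widehat F_n(x),\tag{1.2}$$

where $K_h=h^{-1}K(\cdot/h)$ and $h=h_n$. Taking $b$ finite does not change $\widehat F_n$ on $[0,b)$. Like most nonparametric procedures, these estimators are *symmetric*: they do not depend on the order of $W_1,\dots,W_N$.

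For complete independent data, Silverman (1978) proved uniform consistency of $f_n$ when $nh_n/\log n\to\infty$, and Hall (1984) found the limit law of the integrated square error (ISE). Kernel estimators often behave under weak dependence as they do under independence, an effect that Hart (1996) called whitening by windowing. See Robinson (1983) for pointwise limits and Takahata and Yoshihara (1987) for the ISE. Empirical process theory has likewise been rebuilt under mixing; see, for example, Dedecker et al. (2013, 2026).

For truncated and strongly mixing lifetimes, Sun and Zhou (2001) obtained consistency and asymptotic normality of $f_n$. Fakoor and Jomhoori (2011) used a strong Gaussian approximation to study uniform consistency and the ISE. They pointed out that their method does not reach Silverman's condition.

In this article, we show that a single fact lies behind many results of this kind. Under suitable conditions, an event that depends only on the unordered sample has vanishing probability for dependent data if and only if it has vanishing probability for independent data. Moreover, the likelihood ratio between the two models depends asymptotically only on the Gaussian limit of the empirical process. No smoothness, entropy bound or linearization is required of the statistic under study.

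The closest earlier result known to us is due to Neumann (1998). He coupled a weakly dependent sample with an independent one so that the two sets differ in roughly $\sqrt n\log n$ points, and deduced approximations for kernel estimators. Such a coupling does not control arbitrary statistics. Han and Niles-Weed (2024) proved that a random permutation of *independent*, non-identically distributed variables is close to an i.i.d. sample, and their permanent inequality is our main tool in the first setting. Related permutation likelihoods occur in Bai and Hsing (2005). In the second setting, truncation itself drives the proof. There we use the area theorem of coding theory (Ashikhmin et al., 2004) and a projection argument in the spirit of Kontoyiannis et al. (2005).

**Definition 1.1.** For a stationary sequence, let $\mathcal F_i^j$ be the $\sigma$-field generated by the terms with indices from $i$ to $j$. The strong mixing coefficient is

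$$\alpha(k)=\sup\{|P(A\cap A')-P(A)P(A')|:\ A\in\mathcal F_{-\infty}^0,\ A'\in\mathcal F_k^\infty\}.$$

The absolute regularity coefficient $\beta(k)$ is the total variation distance (half the $L^1$ distance) between the joint law of this past and future and the product of their laws.

**Definition 1.2.** Two sequences of laws $P_N$ and $Q_N$ are *mutually contiguous* if, for all events $A_N$, we have $P_N(A_N)\to0$ exactly when $Q_N(A_N)\to0$.

Norms and inner products without a subscript are those of the $L^2$ space in use. The main theorem needs only the first two of the following assumptions.

**Assumptions.**

**(1)** The $T_i$ are i.i.d. and independent of the stationary sequence $\{X_i\}$.

**(2)** One of the following two conditions holds.

**(A)** There are an integer $r\ge1$ and random probability densities $\pi_i\in L^2(\mu)$ such that $\{(V_i,\pi_i)\}$ is stationary and has these properties.

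- For each residue $c$ modulo $r$, given $\mathcal G_c=\sigma(V_j,\ j\not\equiv c;\ \pi_j,\ j\equiv c)$, the variables $V_i$, $i\equiv c$, are independent with $\mu$-densities $\pi_i$.
- No nonconstant $u\in L^2(\mu)$ has, almost surely, zero variance under $\pi_0\,d\mu$.
- $E\|\pi_0\|^2<\infty$. With $\mathsf q$ the upper quantile function of $\|\pi_0\|$, the mixing coefficients of $\{(V_i,\pi_i)\}$ satisfy

$$\sum_{k\ge1}\int_0^{\alpha(k)}\mathsf q^2(x)\,dx<\infty.\tag{1.3}$$

**(B)** $G(b)<1$, the coefficients of $\{V_i\}$ satisfy $\sum_k\beta(k)<\infty$, and for some constant $\kappa$,

$$P(V_0\in\cdot\mid V_j,\ j\ne0)\le\kappa\,\mu(\cdot)\quad a.s.\tag{1.4}$$

**(3)** $F$ and $G$ are continuous, $a_G<a_F<\tau<\tau'<\min(b,b_F)$, and $F$ has a continuous density $f$ on $[0,\tau']$.

**(4)** $K$ is symmetric, has bounded variation and vanishes outside $[-1,1]$. Also $\int K=1$ and $\sigma_K^2=\int t^2K(t)\,dt\neq0$.

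The second property in (A) holds if, with positive probability, $\pi_0>0$ $\mu$-a.e. Condition (1.3) implies $\sum\alpha(k)<\infty$, and reduces to it when $\|\pi_0\|$ is bounded. At the mixing rate assumed by Fakoor and Jomhoori (2011), it holds whenever $\|\pi_0\|$ has a moment of order greater than two. The following examples indicate the scope of Assumption (2).

- A Markov chain of order $r-1$ has the first property in (A) whenever $V_i$ has a conditional density $\pi_i\in L^2(\mu)$ given the $r-1$ lifetimes on each side.
- In a frailty model, the lifetimes are independent given a strongly mixing environment $\{U_i\}$, and the law of $X_i$ depends on $U_i$. Here $r=1$, and $\pi_i$ is the conditional density given $U_i$.
- Let $X_i$ be a strictly increasing function of a standardized Gaussian ARMA process whose spectral density has no zeros, such as any stationary Gaussian AR(1) process. This process is the sum of another Gaussian ARMA process $U_i$ and independent white noise of variance $s^2\in(0,1)$. Then $\|\pi_0\|^2\le c\exp\{U_0^2/(2-s^2)\}$ and $\operatorname{Var}U_0=1-s^2$, so (A) holds.
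- Let $X_i$ be a strictly increasing function of $|U_i|$, where $\{U_i\}$ is a causal invertible ARMA process whose innovations have finite variance and a Lipschitz log-density. This process is geometrically absolutely regular (Mokkadem, 1988). The conditional density of $U_0$ given the past and any finite future has a uniformly Lipschitz logarithm, and is therefore uniformly bounded. Thus (B) holds if $b<b_F$ and $G(b)<1$.

The rest of the article is arranged as follows. Section 2 contains the contiguity theorem and its applications to uniform consistency and the ISE. Most proofs are collected in the Appendix.

## 2. Asymptotic Behaviors

We begin with the Gaussian process in terms of which the results are stated. Let $H$ be the space of centered functions in $L^2(\nu)$, and let $\{Z(u),\ u\in H\}$ be centered Gaussian with $EZ(u)Z(v)=\langle u,v\rangle$. Put

$$Z_N(u)=\frac1{\sqrt N}\sum_{i=1}^Nu(W_i),\qquad \Gamma(u,v)=\sum_{k\in\mathbb Z}\operatorname{Cov}\big(u(W_0),v(W_k)\big),$$

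the latter for bounded $u,v$. Let $P_N$ be the law of $(W_1,\dots,W_N)$ after a uniformly random permutation, and let $Q_N=\nu^N$. A symmetric statistic has the same law under $P_N$ as for the original data. The law $Q_N$ describes independent lifetimes.

**Theorem 2.1.** *Suppose that Assumptions (1) and (2) hold. Then $L_N=dP_N/dQ_N$ exists, and $P_N$ and $Q_N$ are mutually contiguous.*

*Moreover, $\Gamma(u,v)=\langle u,(I+B)v\rangle$ for a self-adjoint Hilbert–Schmidt operator $B$ on $H$, with eigenvalues $\theta_j>-1$ and orthonormal eigenfunctions $e_j$. Under $Q_N$, the finite-dimensional laws of $(L_N,Z_N)$ converge to those of $(L,Z)$, where*

$$L=\prod_j(1+\theta_j)^{-1/2}\exp\Big\{\frac{\theta_jZ(e_j)^2}{2(1+\theta_j)}\Big\}.\tag{2.1}$$

*Proof.* See the Appendix.

**Corollary 2.1.** *Suppose that Assumptions (1) and (2) hold, and let $S_N$ be any real symmetric statistics.*

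*(i) $S_N=o_p(1)$ for the dependent data if and only if $S_N=o_p(1)$ for independent data. The same is true of $O_p(1)$.*

*(ii) Suppose that, for every bounded $u\in H$, $S_N$ converges in law under i.i.d. sampling from $(1+u/\sqrt N)\,d\nu$, to a limit $\mathcal L$ not depending on $u$. Then, for the dependent data and every bounded $v\in H$,*

$$(S_N,Z_N(v))\xrightarrow{d}\mathcal L\otimes\mathcal N(0,\Gamma(v,v)).$$

*(iii) Suppose that the independent sample is coupled with a copy $Z^{(N)}$ of $Z$ so that $Z_N(u)-Z^{(N)}(u)=o_p(1)$ for each $u\in H$. Then the unordered dependent sample can be coupled with a centered Gaussian process of covariance $I+B$ so that all events of vanishing probability for the first coupling have vanishing probability for the second.*

*Proof.* See the Appendix.

**Remark 2.1.** Consider complete data satisfying (A). Asymptotic equicontinuity transfers by (i), so every countable Donsker class for independent data is Donsker for the dependent data. Also by (i), the optimality theorem of Stone (1984) for cross-validation holds in probability. By (iii), the empirical process has a Gaussian coupling with error $O_p(N^{-1/2}\log N)$, the rate of Komlós et al. (1975). Contiguity does not transfer almost sure statements, and we claim none.

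**Remark 2.2.** Three examples explain the form of Assumption (2).

(a) Mixing alone is not enough. If each lifetime repeats its predecessor with probability $1/2$ and is otherwise drawn afresh from a continuous law, the sequence mixes geometrically. Its ties distinguish it from an independent sample.

(b) Let $X_i=3+\varepsilon_i-\varepsilon_{i-1}+U_i$, with independent fair $0$–$1$ variables $\varepsilon_i$ and uniform $(0,1)$ variables $U_i$, and let the data be complete. Then $\sum_{i\le N}(\lfloor X_i\rfloor-3)$ is bounded, so contiguity fails. This example satisfies all of (A) except nondegeneracy, and all of (B) except $G(b)<1$. Thus the truncation in (B) cannot be dropped.

(c) Summability cannot be relaxed to $\beta(k)=O(1/k)$. Take $\pi_i=1+U_ig$, where $g\ne0$ is centered and $|g|\le1/2$. Let the signs $U_i$ be redrawn at the points of a stationary renewal process with gap tail $(k+1)^{-2}$, as in the examples of Davydov (1973). Their sums have order $\sqrt{N\log N}$, so some $Z_N(u)$ is not $O_p(1)$ when $a_G<a_F$.

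### 2.1. Uniform Consistency

Let $\tilde f_n(t)=\int K_h(t-x)\,dF(x)$. The first application recovers the bandwidth condition of the independent case.

**Theorem 2.2.** *Suppose that Assumptions (1)–(4) hold, $h_n\to0$ and $nh_n/\log n\to\infty$. Then*

$$\sup_{0\le t\le\tau}|f_n(t)-\tilde f_n(t)|=O_p\Big(\sqrt{\frac{\log n}{nh_n}}\Big),\qquad \sup_{0\le t\le\tau}|f_n(t)-f(t)|=o_p(1).$$

*Proof.* See the Appendix.

### 2.2. Integrated Square Error

Write $\|\cdot\|_\tau$ and $\langle\cdot,\cdot\rangle_\tau$ for the norm and inner product of $L^2[0,\tau]$, so that $ISE(f_n)=\|f_n-f\|_\tau^2$. Put $w=\gamma/G$ on $[a_F,\tau']$ and $w=0$ elsewhere, and let

$$m_n=\frac1n\int_0^\tau\!\!\int K_h^2(t-x)\,w(x)f(x)\,dx\,dt,\qquad \sigma_1^2=2\int(K*K)^2\int_0^\tau (wf)^2 .$$

When $f''$ exists, let $\psi=f''1_{[0,\tau]}$ and $\Psi(y)=\psi(y)S(y)-\int_y^\infty\psi\,dF$. Define $\varphi(*)=0$ and

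$$\varphi(x,t)=\frac{\Psi(x)}{C(x)}-\int_t^x\frac{\Psi}{C^2}\,dF^*,$$

where the ratios are read as zero beyond $\tau$.

**Theorem 2.3.** *Suppose that Assumptions (1)–(4) hold, $f$ is twice continuously differentiable on $[0,\tau']$, $h_n\to0$ and $nh_n\to\infty$. Then*

$$ISE(f_n)=\|\tilde f_n-f\|_\tau^2+m_n+\frac{\zeta_{1N}}{n\sqrt{h_n}}+\frac{\sigma_K^2h_n^2}{\sqrt n}\,\zeta_{2N},\tag{2.2}$$

*where $(\zeta_{1N},\zeta_{2N})$ converges in law to a pair of independent centered normal variables with variances $\sigma_1^2$ and $\Gamma(\varphi,\varphi)/\gamma$.*

The proof uses two lemmas, both about independent data. Let

$$f_n^0(t)=\int K_h(t-x)w(x)\,dF_n^*(x),\qquad \zeta_N^0=n\sqrt h\,\big(\|f_n^0-\tilde f_n\|_\tau^2-m_n\big).$$

Expanding the square shows that (2.2) is an identity if we set

$$\zeta_{1N}=n\sqrt h\,\big(\|f_n-\tilde f_n\|_\tau^2-m_n\big),\qquad \zeta_{2N}=\frac{2\sqrt n}{\sigma_K^2h^2}\langle f_n-\tilde f_n,\tilde f_n-f\rangle_\tau .$$

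**Lemma 2.1.** *Under the conditions of Theorem 2.3 and under $Q_N$, we have $\zeta_{1N}=\zeta_N^0+o_p(1)$ and $\zeta_{2N}=\gamma^{-1/2}Z_N(\varphi)+o_p(1)$.*

**Lemma 2.2.** *Under the conditions of Theorem 2.3, $\zeta_N^0\xrightarrow{d}\mathcal N(0,\sigma_1^2)$ under i.i.d. sampling from $(1+u/\sqrt N)\,d\nu$, for every bounded $u\in H$.*

Both lemmas are proved in the Appendix.

*Proof of Theorem 2.3.* By Corollary 2.1(i), the approximations in Lemma 2.1 hold for the dependent data. The function $\varphi$ is bounded and centered. Lemma 2.2 and Corollary 2.1(ii) therefore give the joint limit of $(\zeta_N^0,Z_N(\varphi))$. ∎

**Remark 2.3.** Dependence affects only the last term of (2.2), which is negligible beside the preceding term when $nh_n^5\to0$. If $h_n=O(n^{-1/6})$, the last three terms are all $o_p(1/(nh_n^2))$. Hence the term of order $1/(nh_n^2)$ in Theorem 2.4 of Fakoor and Jomhoori (2011) is not present, even for independent lifetimes. Their relation (3.17) supplies only an upper bound.

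## Appendix

We first reduce Theorem 2.1 to the statement that the unordered sample is insensitive to a little noise.

Let $\{Y_i\}$ be a stationary sequence in a standard Borel space, with marginal law $\rho$. Take refining finite partitions $\mathcal P_0,\mathcal P_1,\dots$ that generate the Borel sets, with $\mathcal P_0$ trivial. Let $\Pi_k$ be conditional expectation given $\mathcal P_k$ under $\rho$, and put

$$M_k=(1-k^{-1})\Pi_k+k^{-1}\Pi_0,\qquad k\ge1 .$$

This is a self-adjoint Markov operator with spectrum in $[0,1]$. Call $\{Y_i\}$ *stable* if the randomly permuted vectors $(Y_1,\dots,Y_N)$ have uniformly integrable densities $\Lambda_N$ with respect to $\rho^N$ and, for some choice of partitions,

$$\lim_{k\to\infty}\limsup_{N\to\infty}\|\Lambda_N-M_k^{\otimes N}\Lambda_N\|_1=0.\tag{A.1}$$

**Lemma A.1.** *Let $\{Y_i\}$ be stable. Suppose that $\{W_i\}$ is obtained by applying a fixed Markov kernel independently to each $Y_i$, and has summable strong mixing coefficients. Then the conclusions of Theorem 2.1 hold.*

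*Proof.* Work under the law that makes the pairs $(Y_i,W_i)$ independent. Then $L_N=E(\Lambda_N\mid W_1,\dots,W_N)$, so $L_N$ exists and is uniformly integrable.

Fix $\epsilon>0$. Choose $k$ and $a$ so that $M_k^{\otimes N}\min(\Lambda_N,a)$ is within $2\epsilon$ of $\Lambda_N$ in $L^1$ for large $N$. The Hoeffding component of degree $j$ of this symmetric function has $L^2$ norm at most $a(1-1/k)^j$. At a further cost $\epsilon$, we may thus discard all degrees above some fixed $J$. What remains is a linear combination of the sums

$$N^{-j/2}\sum_{i_1,\dots,i_j\text{ distinct}}u_1(Y_{i_1})\cdots u_j(Y_{i_j}),\qquad j\le J,$$

with $u_1,\dots,u_j$ taken from a fixed orthonormal basis of the centered $\mathcal P_k$-measurable functions. By orthogonality, the coefficients, chosen symmetric, are bounded in $N$.

Conditioning on the $W_i$ replaces each $u(Y_i)$ by the bounded centered variable $u'(W_i)=E(u(Y_i)\mid W_i)$. By inclusion–exclusion and the law of large numbers, each resulting sum differs by $o_p(1)$ from a fixed polynomial in the $Z_N(u')$ (cf. Rubin and Vitale, 1980).

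Identify $Z_N$ and $Z$ with their coordinates in an orthonormal basis of $H$ made of bounded functions. Take any subsequence along which $(L_N,Z_N)$ converges in law, to $(L',Z)$ say. Since $EZ_N(u)^2=\|u\|^2$, the convergence extends to all $u\in H$. Pass to a further subsequence along which the above coefficients converge. Fatou's lemma shows that $L'$ is within $3\epsilon$ in $L^1$ of a polynomial in finitely many $Z(u')$. As $\epsilon$ is arbitrary, $L'$ is a function of $Z$.

For bounded stationary variables with $\sum\alpha(k)<\infty$, the central limit theorem holds, possibly with zero variance (Ibragimov and Linnik, 1971, Theorem 18.5.4). So under $P_N$ the coordinates of $Z_N$ converge to a Gaussian sequence with covariance $\Gamma$. By uniform integrability, $L'$ is the density of this Gaussian law with respect to the law of $Z$.

By the Feldman–Hájek theorem (Bogachev, 1998), the two Gaussian laws are then equivalent, and the covariance is $I+B$ with $B$ Hilbert–Schmidt and $I+B$ invertible. Hence $L'$ equals (2.1), whatever the subsequence. Since $L>0$ and $EL=1$, Le Cam's first lemma gives mutual contiguity. His third lemma shows that $Z_N(u)$ has limiting variance $\langle u,(I+B)u\rangle$ under $P_N$, which identifies $\Gamma$ on all bounded functions. For both lemmas, see van der Vaart (1998, Chapter 6). ∎

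The next lemma is the permanent bound of Han and Niles-Weed (2024), adapted to allow a nonzero mean. The method of proof is theirs.

**Lemma A.2.** *Let $g_1,\dots,g_m\in L^2(\mu)$ be centered. Put $\bar g=m^{-1}\sum g_i$ and $\widehat\Sigma=m^{-1}\sum g_i\otimes g_i$, and suppose that $\|\widehat\Sigma\|_{op}\le\theta<1$. Let $\Phi$ be the average of $\prod_i(1+g_i(x_i))$ over all permutations of $x_1,\dots,x_m$. Then*

$$\|\Phi\|^2\le\exp\Big\{\frac{m\|\bar g\|^2+\operatorname{tr}\widehat\Sigma}{1-\theta}\Big\}.$$

*Proof.* Put $v_i=1+g_i$, and let $\lambda_0\ge\lambda_1\ge\cdots$ be the eigenvalues of

$$\frac1m\sum_iv_i\otimes v_i=\begin{pmatrix}1&\bar g^{\,T}\\ \bar g&\widehat\Sigma\end{pmatrix}.$$

Let $\xi$ be a standard complex Gaussian vector in the complexified span of the $v_i$, and let $\mathsf e_j$ be independent standard exponential variables. Wick's formula and the arithmetic–geometric mean inequality give

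$$m!\,\|\Phi\|^2=\operatorname{per}\big(\langle v_i,v_j\rangle\big)=E\prod_i|\langle\xi,v_i\rangle|^2\le E\Big(\sum_j\lambda_j\mathsf e_j\Big)^m=m!\sum_{k_0+k_1+\cdots=m}\ \prod_j\lambda_j^{k_j}.$$

We have $\lambda_0\ge1$, and hence $\sum_{j\ge1}\lambda_j\le\operatorname{tr}\widehat\Sigma$. Interlacing gives $\lambda_1\le\theta$. The eigenvalue equation gives

$$\lambda_0=1+\langle\bar g,(\lambda_0-\widehat\Sigma)^{-1}\bar g\rangle\le1+\|\bar g\|^2/(1-\theta).$$

Therefore $\|\Phi\|^2\le\lambda_0^m\prod_{j\ge1}(1-\lambda_j)^{-1}$. The result follows from $-\log(1-x)\le x/(1-\theta)$ on $[0,\theta]$. ∎

**Lemma A.3.** *Under (A), $\{V_i\}$ is stable.*

*Proof.* Put $g_i=\pi_i-1$ and $\Sigma=E\,g_0\otimes g_0$. Then $Eg_0=0$. For centered $u\ne0$,

$$\langle u,\Sigma u\rangle=\|u\|^2-E\operatorname{Var}_{\pi_0}(u)<\|u\|^2 .$$

Since $\Sigma$ is compact, $\|\Sigma\|_{op}<1$. Fix $t>1$ and $\theta$ with $t^2\|\Sigma\|_{op}<\theta<1$. For $R\ge t$, define

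$$A=\Pi_0+t(\Pi_k-\Pi_0)+R(I-\Pi_k).$$

For fixed $R$, $Ag_0\to tg_0$ in mean square as $k\to\infty$. Consequently, $A\Sigma A\to t^2\Sigma$ in norm.

The Hilbert space covariance inequality of Merlevède et al. (1997, Lemma 2) gives, for $j\ge1$,

$$|E\langle Ag_0,Ag_j\rangle|\le18R^2\int_0^{\alpha(j)}\mathsf q^2(x)\,dx .$$

By (1.3) and dominated convergence, for $k\ge k(R)$,

$$\|A\Sigma A\|_{op}<\theta,\qquad \sum_{j\in\mathbb Z}|E\langle Ag_0,Ag_j\rangle|<a_0:=1+t^2\sum_{j\in\mathbb Z}|E\langle g_0,g_j\rangle| .\tag{A.2}$$

The finite constant $a_0$ does not depend on $R$.

Fix a residue class $c$, with $m$ members in $\{1,\dots,N\}$. Let $\Phi_c$ be the symmetrized product of the corresponding $\pi_i$. Then $A^{\otimes m}\Phi_c$ is the symmetrized product of the $1+Ag_i$. By the ergodic theorem, $m^{-1}\sum Ag_i\otimes Ag_i\to A\Sigma A$ in norm, and the traces converge to $E\|Ag_0\|^2<a_0$. By (A.2), $mE\|A\bar g\|^2\le a_0$. Markov's inequality and Lemma A.2 now show that, for large $N$,

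$$P\big(\|A^{\otimes m}\Phi_c\|>a_\epsilon\big)\le2\epsilon,\qquad a_\epsilon^2=\exp\Big\{\frac{a_0/\epsilon+a_0}{1-\theta}\Big\}.\tag{A.3}$$

On the three subspaces used to define $A$, the operator $M_k$ has eigenvalues $1$, $1-1/k$ and $0$. Consider a tensor product of $m$ of these subspaces. If it has $j$ factors of the second kind and none of the third, then $I-M_k^{\otimes m}$ acts on it by at most $j/k$, while $A^{\otimes m}$ acts by $t^j\ge j(t-1)$. If it has a factor of the third kind, the two operators act by $1$ and by at least $R$. Hence

$$\|\Phi_c\|\le\|A^{\otimes m}\Phi_c\|,\qquad \|\Phi_c-M_k^{\otimes m}\Phi_c\|\le\max\Big\{\frac1R,\frac1{k(t-1)}\Big\}\|A^{\otimes m}\Phi_c\| .$$

Two probability densities are at $L^1$ distance at most $2$. Using (A.3), and letting $k\to\infty$, $R\to\infty$ and $\epsilon\to0$ in this order, we obtain

$$\|\Phi_c\|=O_p(1),\qquad \lim_k\limsup_NE\|\Phi_c-M_k^{\otimes m}\Phi_c\|_1=0.\tag{A.4}$$

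Now permute $V_1,\dots,V_N$ at random within each residue class. The conditional density of the permuted class $c$, given any collection of the other permuted classes, is a conditional expectation of $\Phi_c$. So the whole vector has a density $\Lambda_N'=\prod_cp_c$, where $p_c$ is the conditional density of class $c$ given the earlier classes. By Jensen's inequality,

$$P(p_c>2a)\le2E\int(\Phi_c-a)_+\,d\mu^m\le2E\min(1,\|\Phi_c\|^2/a).$$

Thus $\Lambda_N'$ is bounded in probability under the law $\Lambda_N'\,d\mu^N$. This is the same as uniform integrability under $\mu^N$.

Finally, apply $M_k$ to one class at a time. Each of these operations contracts $L^1$, so the triangle inequality and Jensen's inequality give

$$\|\Lambda_N'-M_k^{\otimes N}\Lambda_N'\|_1\le\sum_cE\|\Phi_c-M_k^{\otimes m}\Phi_c\|_1 .$$

Full symmetrization is a conditional expectation that commutes with $M_k^{\otimes N}$ and takes $\Lambda_N'$ to $\Lambda_N$. The lemma follows from (A.4). ∎

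We turn to (B). The first step is to show that the past and the future share only finite information. Mutual information is denoted by $\mathrm I(\cdot\,;\cdot)$.

**Lemma A.4.** *Under (B),*

$$\mathcal I:=\sup_m\mathrm I(V_{1-m},\dots,V_0;\ V_1,\dots,V_m)<\infty .$$

*Proof.* Let $U=(V_{1-m},\dots,V_0)$ and $D_j=(V_i:2^j\le i<2^{j+1})$. Take $J$ with $2^{J+1}>m$. By the chain rule, the information in question is at most

$$\sum_{j=0}^J\mathrm I(U;D_j\mid D_j'),\qquad D_j'=(D_{j+1},\dots,D_J).$$

Let $p$ and $p'$ be the conditional densities of $D_j$ given $(U,D_j')$ and given $D_j'$, with respect to $\mu^{2^j}$. The $j$th term equals $E\int(p\log p-p'\log p')$. Applying (1.4) to one coordinate at a time gives $p,p'\le\kappa^{2^j}$.

The kernels $p$ and $p'$, together with the law of $(U,D_j')$, define two laws for $(U,D_j,D_j')$. Each is within $2\beta(2^j)$ in $L^1$ of the product of the laws of $U$ and $(D_j,D_j')$. Hence $E\int|p-p'|\le4\beta(2^j)$.

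For $a\ge1$ and $x,y\in[0,a]$, integrating the derivative of $x\log x$ gives

$$x\log x-y\log y\le(1+\log a)|x-y|+2|x-y|^{1/2}.$$

So the $j$th term is at most $4(1+2^j\log\kappa)\beta(2^j)+4\beta(2^j)^{1/2}$. These bounds are summable, because $\sum_j2^j\beta(2^j)<\infty$. ∎

For $0<s<1$, let the $\chi_i$ be i.i.d. $0$–$1$ variables, independent of $\{V_i\}$, with $P(\chi_i=0)=s$. Define the *erased sequence* by $Y_i=V_i$ if $\chi_i=0$ and $Y_i=*$ if $\chi_i=1$.

For $0\le j,l\le\infty$, let $p_i^{j,l}$ be the conditional $\mu$-density of $V_i$ given the $j$ terms of $\{Y_i\}$ to its left and the $l$ terms to its right. Write $p_i=p_i^{\infty,\infty}$. All these densities are bounded by $\kappa$. The next lemma shows that erasure makes $p_i$ nearly local, and it replaces the Markov property.

**Lemma A.5.** *Under (B), for almost every $s\in(0,1)$,*

$$\sum_{m\ge0}\delta(m)<\infty,\qquad\text{where}\quad \delta(m)=E\|p_0-p_0^{m,\infty}\|^2+E\|p_0-p_0^{\infty,m}\|^2 .$$

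*Proof.* Put $d_s(j,l)=E\int p_0^{j,l}\log p_0^{j,l}\,d\mu$. This quantity lies in $[0,\log\kappa]$ and increases in $j$ and $l$. By martingale convergence, it tends to $d_s(\infty,\infty)$ as $j,l\to\infty$.

For a finite set $O$, let $J(O)$ be the relative entropy of the law of $(V_i)_{i\in O}$ with respect to $\mu^O$. Write $J_m=J(\{1,\dots,m\})$. For $i\notin O$,

$$J(O\cup\{i\})-J(O)=\mathrm I\big(V_i;(V_j)_{j\in O}\big).$$

Take $O$ to be the random set of unerased indices in $\{1,\dots,m\}$. Differentiating the polynomial $s\mapsto EJ(O)$ and integrating back gives the area identity

$$J_m=\int_0^1\sum_{i=1}^md_s(i-1,m-i)\,ds .$$

In particular, $J_m/m\to\bar J:=\int_0^1d_s(\infty,\infty)\,ds$.

By Lemma A.4, $J_{2m}+\mathcal I\le2(J_m+\mathcal I)$. Iterating gives $m\bar J\le J_m+\mathcal I$. Therefore

$$\int_0^1\sum_{i=1}^m\big[d_s(\infty,\infty)-d_s(i-1,\infty)\big]\,ds\le m\bar J-J_m\le\mathcal I .$$

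The function $x\log x-x^2/(2\kappa)$ is convex on $[0,\kappa]$. By Jensen's inequality, the bracket is at least $E\|p_0-p_0^{i-1,\infty}\|^2/(2\kappa)$. The same argument applies on the right. Hence $\int_0^1\sum_m\delta(m)\,ds\le4\kappa\mathcal I$. ∎

**Lemma A.6.** *Under (B), the erased sequence is stable for every $s$ with $\sum_m\delta(m)<\infty$.*

*Proof.* Let the $\Pi_k$ come from partitions of the range of $V_i$. For $Y_i$, use the same partitions with the extra cell $\{*\}$ when $k\ge1$.

*Step 1: a covariance bound.* Fix $k\ge0$ and put $R_i=\chi_i(I-\Pi_k)p_i\in L^2(\mu)$. On $\{\chi_i=1\}$, $p_i$ is the conditional density of $V_i$ given the whole erased sequence. So if $\phi$ is a bounded random function determined by that sequence, with $\Pi_k\phi=0$, then

$$E\langle\phi,R_i\rangle=E[\chi_i\phi(V_i)].\tag{A.5}$$

For $d\ge3$, let $m=\lfloor d/3\rfloor$ and

$$R_0'=\chi_0(I-\Pi_k)p_0^{\infty,m},\qquad R_d'=\chi_d(I-\Pi_k)p_d^{m,\infty}.$$

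These depend on $(Y_i)_{i\le m}$ and $(Y_i)_{i\ge d-m}$, respectively. By (A.5),

$$E\langle R_0,R_d\rangle=E\langle R_0-R_0',R_d-R_d'\rangle+E[\chi_dR_0'(V_d)]+E[\chi_0R_d'(V_0)]-E\langle R_0',R_d'\rangle .$$

The first term is at most $\delta(m)$ in absolute value.

Each of the other three is the mean of a function, bounded by $\kappa$, of a past and a future of $\{(V_i,\chi_i)\}$ at least $m$ steps apart. Each would vanish if this past and future were independent, since $\int R_i'\,d\mu=0$ and $ER_i'=0$. Adjoining the i.i.d. variables $\chi_i$ does not change $\beta$. Thus

$$|E\langle R_0,R_d\rangle|\le\delta(m)+6\kappa\beta(m).$$

This bound is summable in $d$ and does not depend on $k$. Also, $E\|R_0\|^2\to0$ as $k\to\infty$. By dominated convergence,

$$c_k:=\frac2{(1-s)^2}\sum_{d\in\mathbb Z}|E\langle R_0,R_d\rangle|<\infty,\qquad c_k\to0 .\tag{A.6}$$

*Step 2: predicting one value from the unordered remainder.* Let tildes denote a common uniform permutation of the indices $1,\dots,N$. Let $\lambda$ be the conditional density of $\tilde V_N$ given $\tilde Y_1,\dots,\tilde Y_{N-1}$. The variable $\tilde\chi_N$ is independent of $(\tilde V_N,\tilde Y_1,\dots,\tilde Y_{N-1})$. We may therefore condition on $\tilde\chi_N=1$ without changing $\lambda$ or its law.

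Put $N_*=\sum_{i\le N}\chi_i$. Given the whole erased sequence and the permuted vector $(\tilde Y_1,\dots,\tilde Y_{N-1},*)$, the index sent to the last position is uniform over the $N_*$ erased indices. Thus $\tilde V_N$ has conditional density $N_*^{-1}\sum_{i\le N}\chi_ip_i$, and $\lambda$ is a conditional expectation of this density. Since $P(\tilde\chi_N=1\mid\{Y_i\})=N_*/N$, Jensen's inequality gives

$$N\,E\|(I-\Pi_k)\lambda\|^2\le\frac1{1-s}\,E\Big[\frac{\|\sum_{i\le N}R_i\|^2}{N_*};\ N_*>0\Big].$$

The ratio in brackets is at most $\kappa N$, and $P(N_*<(1-s)N/2)$ is exponentially small. Hence

$$\limsup_N N\,E\|(I-\Pi_k)\lambda\|^2\le c_k,\qquad k\ge0.\tag{A.7}$$

*Step 3: uniform integrability.* The density $\Lambda_N$ exists by (1.4). The chain rule for entropy and exchangeability give

$$\int\Lambda_N\log\Lambda_N\,d\rho^N=\sum_{j\le N}\mathrm I(\tilde Y_j;\tilde Y_1,\dots,\tilde Y_{j-1})\le N\,E\int\lambda\log\lambda\,d\mu\le N\,E\|\lambda-1\|^2 .$$

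This is bounded, by (A.7) with $k=0$. So $\{\Lambda_N\}$ is uniformly integrable.

*Step 4: insensitivity to noise.* Extend $\lambda$ by $\lambda(*)=1$. It is then the conditional $\rho$-density of $\tilde Y_N$ given the preceding terms.

For commuting self-adjoint operators $A_i$ with spectra in $[0,1]$, we have $I-\prod A_i\le\sum(I-A_i)$. Apply this to the copies of $M_k$ acting on the $N$ coordinates. By symmetry,

$$\Delta_{N,k}:=1-\big\langle\sqrt{\Lambda_N},M_k^{\otimes N}\sqrt{\Lambda_N}\big\rangle\le N\,E\big\langle\sqrt\lambda,(I-M_k)\sqrt\lambda\big\rangle_\rho\le N\,E\Big[\big\|\sqrt\lambda-\sqrt{\Pi_k\lambda}\big\|^2+\frac{\|\lambda-1\|^2}k\Big],$$

where the last two norms are in $L^2(\mu)$.

Let $0<\eta<1/2$. The cells on which $\Pi_k\lambda\ge\eta$ contribute at most $\eta^{-1}\|(I-\Pi_k)\lambda\|^2$ to the first squared norm. The other cells have total measure at most $4\|\lambda-1\|^2$, and they contribute at most $2\eta$ times their measure. By (A.7),

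$$\limsup_N\Delta_{N,k}\le c_k/\eta+(8\eta+1/k)c_0 .$$

By (A.6), the right side tends to zero when we let $k\to\infty$ and then $\eta\to0$. Finally, $(M_k^{\otimes N}\Lambda_N)^{1/2}\ge M_k^{\otimes N}\sqrt{\Lambda_N}$ by Jensen's inequality, so

$$\|\Lambda_N-M_k^{\otimes N}\Lambda_N\|_1\le2\big\|\sqrt{\Lambda_N}-(M_k^{\otimes N}\Lambda_N)^{1/2}\big\|\le2\sqrt{2\Delta_{N,k}} .$$

This proves (A.1). ∎

*Proof of Theorem 2.1.* In both cases, $\{W_i\}$ has summable strong mixing coefficients. Under (A), apply Lemmas A.1 and A.3 with $Y_i=V_i$.

Under (B), Lemmas A.5 and A.6 provide an $s\in(G(b),1)$ for which the erased sequence is stable. Erase each remaining term independently with probability $1-G(b)/s$. For every survivor, draw $T_i$ from $G$ conditioned on $[0,b]$, and apply (1.1). The result has the law of $\{W_i\}$, because $T_i>b$ forces $W_i=*$ whatever the lifetime. Lemma A.1 completes the proof. ∎

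*Proof of Corollary 2.1.* Part (i) follows from mutual contiguity.

For (ii), let $(S_\infty,L,Z)$ be a subsequential limit of $(S_N,L_N,Z_N)$ under $Q_N$. The perturbed product law has likelihood ratio $\exp\{Z_N(u)-\|u\|^2/2+o_p(1)\}$. For bounded continuous $\phi$, Le Cam's third lemma and the hypothesis give

$$E\big[\phi(S_\infty)e^{Z(u)-\|u\|^2/2}\big]=E\phi(S_\infty).$$

These exponentials span a dense subspace of $L^2(\sigma(Z))$. Hence $S_\infty$ is independent of $Z$. Since $L$ is a function of $Z$, another application of the third lemma proves (ii).

For (iii), write $L=\ell(Z)$. Then $(L_N,Z^{(N)})$ converges in law to $(\ell(Z),Z)$, and $Z^{(N)}$ has a fixed law. Approximating $\ell$ by continuous functions of finitely many coordinates shows that $L_N-\ell(Z^{(N)})\to0$ in probability. By uniform integrability, the convergence holds in $L^1$.

Reweight the law of the given coupling once by $L_N$ and once by $\ell(Z^{(N)})$. The two resulting laws are $o(1)$ apart in total variation. Couple them maximally, and take the sample from the first and the Gaussian process from the second. This pair has the required marginals. Its law is within $o(1)$ of the first reweighted law, whose density $L_N$ is uniformly integrable. ∎

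The remaining proofs concern independent data. Given $n$, the observed pairs are i.i.d., and $n/N\to\gamma$ in probability. We may therefore treat $n\sim\gamma N$ as nonrandom.

On $[a_F,\tau']$, we have $dF=w\,dF^*$ and $d\widehat F_n=\hat w\,dF_n^*$, where $\hat w(x)=(1-\widehat F_n(x-))/C_n(x)$. On this interval, $C$ is bounded away from zero. The processes $\sqrt n(\widehat F_n-F)$ and $\sqrt n(C_n-C)$ converge weakly there to continuous processes, by Woodroofe (1985) and Donsker's theorem. Hence

$$\sqrt n(\hat w-w)\ \text{ is asymptotically tight in the uniform norm, with continuous limits.}\tag{A.8}$$

*Proof of Theorem 2.2.* By Corollary 2.1(i), we may work under $Q_N$. Take a grid $\{t_j\}$ of mesh $1/n$ in $[0,\tau]$. Bernstein's inequality and a union bound give the stated rate for $f_n^0-\tilde f_n$ on this grid.

Let $\bar K(x)$ be the variation of $K$ on $(-\infty,x]$. For $t\in[t_j,t_{j+1}]$, the quantity $K((t-x)/h)$ varies by at most

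$$\bar K\big((t_{j+1}-x)/h\big)-\bar K\big((t_j-x)/h\big).$$

This is a bounded function of $x$ with integral $O(1/n)$. By Bernstein's inequality again, its effect is $O_p(\log n/(nh))$, uniformly in $j$.

The same argument gives $\sup_{t\le\tau}\int|K_h(t-x)|\,dF_n^*(x)=O_p(1)$. By (A.8), $\sup_{t\le\tau}|f_n-f_n^0|=O_p(n^{-1/2})$. Finally, $\tilde f_n\to f$ uniformly on $[0,\tau]$ by continuity. ∎

*Proof of Lemma 2.1.* Put $D_n=\sqrt{nh}\,(f_n^0-\tilde f_n)$ and $r_n=\sqrt n\,(f_n-f_n^0)$. Computing variances gives $\|D_n\|_\tau=O_p(1)$, and $\langle D_n,g\rangle_\tau=O_p(\sqrt h)$ for each fixed $g\in L^2[0,\tau]$.

Since $nh\to\infty$, the function $\int|K_h(\cdot-x)|\,dF_n^*(x)$ is $O_p(1)$ in $L^2[0,\tau]$. For each fixed interval $O$, the function $\int_OK_h(\cdot-x)\,dF_n^*(x)$ converges there in probability to $1_O\,Gf/\gamma$.

By (A.8), with probability near one, $\sqrt n(\hat w-w)$ is uniformly close to a step function with bounded values on a fixed grid. So $r_n$ is, with probability near one, arbitrarily close to a bounded subset of a fixed finite-dimensional space. It follows that $\|r_n\|_\tau=O_p(1)$ and $\langle D_n,r_n\rangle_\tau=o_p(1)$. Therefore

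$$\zeta_{1N}-\zeta_N^0=2\langle D_n,r_n\rangle_\tau+\sqrt h\,\|r_n\|_\tau^2=o_p(1).$$

Next, Taylor's formula and Fubini's theorem give

$$\zeta_{2N}=\sqrt n\int(\psi+\epsilon_n)\,d(\widehat F_n-F).$$

Here the nonrandom functions $\epsilon_n$ are bounded, vanish beyond $\tau'$ and tend to zero in $L^2$. By a variance calculation and (A.8),

$$\int\epsilon_n\,d(\widehat F_n-F)=\int\epsilon_nw\,d(F_n^*-F^*)+\int\epsilon_n(\hat w-w)\,dF_n^*=o_p(n^{-1/2}).$$

Stute and Wang (2008) proved that, for continuous $F$ with $a_G\le a_F$ and $\int(1+\psi^2)G^{-1}\,dF<\infty$,

$$\int\psi\,d(\widehat F_n-F)=\frac1n\sum_{i\le N}\varphi(W_i)+o_p(n^{-1/2}).$$

Their conditions hold because $a_G<a_F$; for finite $b$, we apply the result with $G$ conditioned on $[0,b]$. Since $n/N\to\gamma$, the second assertion follows. ∎

*Proof of Lemma 2.2.* Under the perturbed law, an observed pair has density $1+O(n^{-1/2})$ relative to its unperturbed law. For the $n$ observed lifetimes, let $\eta_i$ be the centered version of $w(V_i)K_h(\cdot-V_i)$ in $L^2[0,\tau]$. Then $\|\eta_i\|_\tau^2=O(1/h)$ uniformly.

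By Young's inequality, the covariance operator $\Sigma_n$ of $\eta_i$ has bounded norm. Its kernel is

$$h^{-1}(K*K)\Big(\frac{t-t'}h\Big)w(t)f(t)+o(h^{-1})1_{\{|t-t'|\le2h\}}+O(1).$$

Hence $2h\operatorname{tr}\Sigma_n^2\to\sigma_1^2>0$ and $\operatorname{tr}\Sigma_n^4=O(1/h)$. Also $E\langle\eta_1,\eta_2\rangle_\tau^4=O(h^{-3})$.

For an inner product kernel, Theorem 1 of Hall (1984) states that $\sum_{i\ne j}\langle\eta_i,\eta_j\rangle_\tau$ is asymptotically normal with mean zero and variance $2n^2\operatorname{tr}\Sigma_n^2$, provided that

$$\frac{\operatorname{tr}\Sigma_n^4+n^{-1}E\langle\eta_1,\eta_2\rangle_\tau^4}{(\operatorname{tr}\Sigma_n^2)^2}\to0 .$$

Here this ratio is $O(h+1/(nh))$. The diagonal terms satisfy

$$n^{-2}\sum_i\|\eta_i\|_\tau^2=m_n+O_p\big(n^{-3/2}h^{-1}+n^{-1}\big).$$

Finally, $Ef_n^0-\tilde f_n$ is nonrandom and uniformly $O(n^{-1/2})$. Since $\|\Sigma_n\|_{op}=O(1)$, it changes $\|f_n^0-Ef_n^0\|_\tau^2$ by $O_p(1/n)$. All these errors are $o_p(1/(n\sqrt h))$, and the lemma follows. ∎
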